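# Reverse-KL Distillation Without Full Feedback: Slow Rates and Error Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wei and Zimmert (2026) show that offline reverse-KL distillation can do as well with the teacher's probabilities of its sampled actions as with its full distributions. Their full-feedback guarantee needs only a relative second-moment bound $B$, whereas their action-feedback guarantee needs bounded likelihood ratios. How much of the second guarantee survives under the first assumption, if the learner may return any policy?

We prove lower bounds for all learners and give pruning algorithms that attain them. In the realizable setting, the minimax risk from $T$ episodes is $\widetilde\Theta\big((B^2H|\mathcal A|\log|\Pi|/T)^{1/3}\big)$, where $H$ is the horizon, $\mathcal A$ the action set and $\Pi$ the student class. Full feedback gives $O(B\log|\Pi|/T)$.

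When the best student has risk $L^\star$, a large polynomial number of episodes yields risk scaling as $(L^\star)^{1/3}$ from trajectories alone and as $(L^\star)^{1/2}$ with action feedback. Both exponents are optimal, while full feedback gives exponent one. Online action feedback with exploration escapes these limits, so the ordering of online and offline learning is reversed.

## 1 Introduction

Reverse KL penalizes a student for taking actions that the teacher almost never takes. Teacher trajectories do not contain those actions. They can suggest that an action is unlikely, but they cannot say how unlikely, and the size of the penalty depends on the answer.

Liu, Wei and Zimmert (2026), henceforth LWZ, avoid this difficulty in two ways. If the teacher reveals its full action distribution, they obtain

$$
\mathrm{KL}(P^{\widehat\pi}\|P^{\pi^\star})\lesssim B\Big(L^\star+\frac{\log|\Pi|}{T}\Big)\tag{1}
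$$

under a relative second-moment bound $B$. If it reveals only the probability of each sampled action, they obtain (1) with $B$ replaced by a uniform bound $B_\infty$ on log-likelihood ratios. They also show that the second-moment bound alone is insufficient for action-feedback learners that must return a member of $\Pi$ (their Proposition C.1).

That example leaves general learners open. Its two students differ only on two actions of total probability $O(1/T)$. Deleting both actions gives risk $O(1/T)$ without any data. Since deleting unlikely tokens is routine in language-model decoding, one might hope that it restores (1).

We show that pruning restores learnability, but that no learner recovers (1). Write $D=H|\mathcal A|$ and $\varepsilon=\log|\Pi|/T$, and suppose $L^\star\le\ell$. Table 1 gives the rates under the second-moment bound and under the stronger pathwise bound that LWZ also consider.

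**Table 1.** Reverse-KL risk when any output policy is allowed, for $|\mathcal A|\ge4$, $|\Pi|\ge T^5$ and $B^2D(\ell+\varepsilon)\le1$. The first row is due to LWZ.

| Data source | Feedback | Relative second moment | Pathwise bound |
|---|---|---|---|
| Offline | Full | $O(B\varepsilon+B\ell)$ | $O(B\varepsilon+B\ell)$ |
| Offline | Action† | $\widetilde\Theta\big((B^2D\varepsilon)^{1/3}+BD^{1/4}\ell^{1/2}\big)$ | $\widetilde\Theta\big((BD\varepsilon)^{1/2}+(BD\ell^2)^{1/3}\big)$ |
| Offline | None | $\widetilde\Theta\big((B^2D(\varepsilon+\ell))^{1/3}\big)$ | $\widetilde\Theta\big((BD(\varepsilon+\ell))^{1/2}\big)$ |
| Online, exploring | Action | $O(B^2D\varepsilon+B\ell)$ | $O(B^2D\varepsilon+B\ell)$ |

† The lower bounds hold for every $\ell$. The upper bounds match them when $\ell\le\varepsilon$ or $\ell\ge D^{1/4}\sqrt\varepsilon$, and carry an additional cross term in between.

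Thus full feedback has a polynomial advantage offline, in both the sample size and the misspecification. The horizon and the number of actions, absent from (1), become unavoidable without it.

**Related work.** LWZ is the closest predecessor. Rohatgi et al. (2025) obtain agnostic guarantees in trajectory Hellinger distance, which initialize our algorithms but do not control reverse KL. Our simplest pruning rule is the $\epsilon$-sampling rule of Hewitt et al. (2022). Our results show that, applied to a good Hellinger estimate, it is minimax optimal up to logarithms for learning from trajectories alone. Appendix A gives further comparisons and credits.

## 2 Problem formulation

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and tildes also hide powers of $\log T$. Write $x\wedge y=\min\{x,y\}$ and $D_{\rm H}^2(p,q)=\sum_z(\sqrt{p_z}-\sqrt{q_z})^2$. Let

$$\psi(x,y)=x\log(x/y)-x+y .$$

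This function is jointly convex, positively homogeneous and at least $(\sqrt x-\sqrt y)^2$. Moreover, $\mathrm{KL}(p\|q)=\sum_z\psi(p_z,q_z)$.

**Setting.** We use the model of LWZ. A reward-free MDP has horizon $H$, countably many states and a finite action set $\mathcal A$. A policy $\pi$ induces a law $P^\pi$ on trajectories and on prefixes $\xi_h=(s_1,a_1,\dots,s_h)$. The teacher $\pi^\star$ is Markov, with law $Q=P^{\pi^\star}$. Define

$$
k_h(\pi)=\mathrm{KL}\big(\pi_h(\cdot\mid\xi_h)\,\|\,\pi_h^\star(\cdot\mid s_h)\big),\qquad K_\pi=\sum_{h=1}^Hk_h(\pi),
$$

and $L(\pi)=\mathrm{KL}(P^\pi\|Q)=\mathbb E_{P^\pi}K_\pi$.

The learner knows a class $\Pi$ of $N\ge2$ Markov students. Let $\pi^\dagger$ attain $L^\star=\min_\Pi L$. The output $\widehat\pi$ may be any policy, including a history-dependent one. Throughout, $D=H|\mathcal A|$ and $\varepsilon=(\log N)/T$.

**Observation models.** An *offline* learner receives $T$ independent teacher trajectories. An *on-policy* learner adaptively selects a student for each of $T$ episodes. An *exploring* learner may choose its actions freely. At each visited state, *full feedback* reveals $\pi_h^\star(\cdot\mid s_h)$ and *action feedback* reveals $\pi^\star_h(a_h\mid s_h)$. With *no feedback*, only the trajectory is seen.

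**Boundedness assumptions.** Fix $B\ge1$. We work under either of two conditions, the second of which implies the first.

**Assumption 2.1 (Relative second moment; $\kappa=1/2$).** Every $\pi\in\Pi$ satisfies $\mathbb E_{P^\pi}K_\pi^2\le BL(\pi)<\infty$.

**Assumption 2.2 (Pathwise bound; $\kappa=1$).** Every $\pi\in\Pi$ satisfies $K_\pi\le B$ on every feasible trajectory.

The index $\kappa$ lets us treat both together. For $\pi\in\Pi$ and any trajectory function $F\in[0,1]$,

$$
\mathbb E_{P^\pi}[K_\pi F]\le B\,(\mathbb E_{P^\pi}F)^\kappa.\tag{2}
$$

This is immediate for $\kappa=1$. For $\kappa=1/2$, Jensen's inequality gives $L(\pi)\le B$, so $\mathbb E_{P^\pi}K_\pi^2\le B^2$ and Cauchy–Schwarz applies.

**Estimation rate and error floor.** The learner is given $B$ and a bound $\ell\ge L^\star$. We consider the small-error regime

$$
B^2D(\ell+\varepsilon)\le1.\tag{3}
$$

Our bounds use the functions

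$$
\mathsf r(x)=\begin{cases}(B^2Dx)^{1/3},&\kappa=1/2,\\(BDx)^{1/2},&\kappa=1,\end{cases}
\qquad
\mathsf f(x)=\begin{cases}BD^{1/4}x^{1/2},&\kappa=1/2,\\(BDx^2)^{1/3},&\kappa=1.\end{cases}
$$

For $0<x\le1/(B^2D)$, they satisfy

$$
\mathsf r(x)=B\big(Dx/\mathsf r(x)\big)^\kappa,\qquad Dx\le\mathsf r(x)\le1,\qquad\mathsf f(x)\le\mathsf r(x).\tag{4}
$$

## 3 Limits of learning without full feedback

**Theorem 3.1 (Lower bounds for arbitrary learners).** Fix either assumption. Suppose that (3) holds, $|\mathcal A|\ge4$, $N\ge T^5$, and $T$ exceeds a universal constant. In each case below, every learner has an instance satisfying the assumption on which the risk bound holds with probability at least $1/2$.

- **(a)** Offline or on-policy, with action feedback: $\pi^\star\in\Pi$ and $L(\widehat\pi)\gtrsim\mathsf r(\varepsilon)/\log T$.
- **(b)** Offline, with action feedback: $L^\star\le\ell$ and $L(\widehat\pi)\gtrsim\mathsf f(\ell)/\log^2T$.
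- **(c)** Offline, with no feedback: $L^\star\le\ell$ and $L(\widehat\pi)\gtrsim\mathsf r(\ell)/\log T$.

The learner may know the MDP, whose transitions are deterministic.

*Proof sketch.* Each context offers about $D$ rare actions of total probability $u$. Each student *vetoes* about a $1/n$ fraction of them by giving them negligible probability. The teacher makes a fraction $\phi$ of the actions vetoed by one hidden student *fatal*, meaning extremely unlikely. A context then contains a fatal action with probability $\rho\asymp\phi D/n$.

A learner that cannot identify the hidden student has two options. It can prune most rare actions and pay about $u$, or keep them and pay about $B\rho^\kappa$.

In (a), $\phi=1$, and the hidden student cannot be identified when $u/n\approx\varepsilon$. In (c), other contexts compensate for the missing probability, so the trajectories are uninformative. The best student then has risk about $u/n$.

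Action feedback would expose this compensation. In (b), the teacher therefore suppresses a fraction $\phi$ of all the other rare actions too, but only to probability $1/\mathrm{poly}(T)$. These decoys are cheap for a student and indistinguishable from fatal actions. Now $L^\star\approx u(1/n+\phi)$, and taking $\phi\asymp1/n$ gives $\rho\approx D\ell^2/u^2$. Appendix B gives the full proof. ∎

Part (b) rules out (1) even if its estimation term is weakened to any polynomial rate.

**Corollary 3.2 (No linear oracle inequality at a polynomial rate).** Let $H=B=1$, $|\mathcal A|=4$, $N=T^5$ and $a\in(0,1]$. Suppose an offline action-feedback learner guarantees $L(\widehat\pi)\le C(L^\star+\varepsilon^a)$ with probability $9/10$ under either assumption. Then $C\ge T^{a/3-o(1)}$.

*Proof.* Apply Theorem 3.1(b) with $\ell=\varepsilon^a$, and use $\mathsf f(\ell)\ge\ell^{2/3}$. ∎

## 4 Attaining the limits by pruning

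Both offline algorithms start from the $\rho$-estimator of Baraud, Birgé and Sart (2017), in the form given by Rohatgi et al. (2025, Section 3). From $T$ teacher trajectories, without feedback or knowledge of the dynamics, it returns $\pi_0\in\Pi$ such that, with probability at least $1-\delta$,

$$
D_{\rm H}^2(P^{\pi_0},Q)\lesssim\min_{\pi\in\Pi}D^2_{\rm H}(P^\pi,Q)+\frac{\log(N/\delta)}T.\tag{5}
$$

Write $P=P^{\pi_0}$ and $b=\ell+\varepsilon$. With $\delta=0.01$, the right side is $O(b)$. At a given prefix $\xi_h$, abbreviate $p_a=\pi_{0,h}(a\mid s_h)$ and $q_a=\pi_h^\star(a\mid s_h)$.

A *mask* assigns a number $\chi_a\in[0,1]$ to each action at each prefix. It removes mass $\Delta_h=\sum_a(1-\chi_a)p_a$ at step $h$. The *pruned policy* plays $\chi_ap_a/(1-\Delta_h)$ if $\Delta_1+\dots+\Delta_h\le1/2$, and plays $p_a$ otherwise.

### 4.1 Offline learning with no feedback

**Theorem 4.1 (Truncation).** Under either assumption and (3), prune $\pi_0$ with the mask $\chi_a=\mathbf 1\{p_a\ge\mathsf r(b)/(4D)\}$. With probability at least $9/10$,

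$$L(\widehat\pi)\lesssim\mathsf r(\ell+\varepsilon).$$

This matches parts (a) and (c) of Theorem 3.1. In the realizable setting, action feedback therefore improves the minimax rate by at most a logarithmic factor.

### 4.2 Offline learning with action feedback

Under misspecification, action feedback does help. For an action with $p_a>0$, the observable quantity

$$
\widehat z_a=1-\frac{\mathbf 1\{a=a_h,\ q_a\ge p_a/4\}}{q_a}
$$

has conditional mean $z_a=\mathbf 1\{q_a<p_a/4\}$ given $\xi_h$. We can thus estimate how often a student's vetoes agree with the teacher's.

For $\pi\in\Pi$, define the vetoed mass at step $h$ and the budgeted veto indicator by

$$
\mu_h(\pi)=\sum_ap_a\mathbf 1\{\pi_h(a\mid s_h)<p_a/4\},
$$

$$
v_a(\pi)=\mathbf 1\Big\{\pi_h(a\mid s_h)<p_a/4,\ \sum_{i\le h}\mu_i(\pi)\le1\Big\}.
$$

Along a trajectory, let $M_\pi=\sum_{h,a}p_av_a(\pi)$. Then $M_\pi\le1\wedge\sum_h\mu_h(\pi)$.

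**Algorithm 1 (Pruning by weighted vetoes).** Set $\gamma=\mathsf r(\sqrt{b\varepsilon})/(4D)$ and $\eta=\gamma\sqrt{\varepsilon/b}$. Set $\lambda=\sqrt D$ if $\kappa=1/2$, and $\lambda=(D/(B^2b))^{1/3}$ if $\kappa=1$. Split the data into three parts of size $T'=\lfloor T/3\rfloor$.

1. Compute $\pi_0$ from the first part.
2. Let $V$ contain the students whose average $M_\pi$ on the second part is at most $C_1b$, for a large universal constant $C_1$. Note that $\pi_0\in V$. Let $w_1$ be uniform on $V$.
3. For $t=1,\dots,T'$, define
$$\bar v_{t,a}=\sum_\pi w_t(\pi)v_a(\pi),\qquad\chi_{t,a}=\mathbf 1\{p_a\ge\gamma,\ \bar v_{t,a}\le\lambda p_a\}.$$
On trajectory $t$ of the third part, compute
$$X_t(\pi)=\sum_h\Big(1\wedge\frac{P(\xi_h)}{Q(\xi_h)}\Big)\sum_{a:\,\chi_{t,a}=1}v_a(\pi)\,\widehat z_a,$$
and set $w_{t+1}(\pi)\propto w_t(\pi)e^{\eta X_t(\pi)}$.
4. Return $\pi_0$ pruned with the mask $\chi=\frac1{T'}\sum_t\chi_t$.

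The prefix ratio is observable because the transition probabilities cancel. In expectation, a student gains weight by vetoing actions that the teacher avoids and the current mask still permits.

**Theorem 4.2 (Action-feedback guarantee).** Under either assumption and (3), with $T\ge3$, Algorithm 1 satisfies, with probability at least $9/10$,

$$
L(\widehat\pi)\lesssim\mathsf r(\varepsilon)+\mathsf f(\ell)+\mathsf r\big(\sqrt{\ell\varepsilon}\big).
$$

The last term is at most $\mathsf r(\varepsilon)$ when $\ell\le\varepsilon$. By (3), it is at most $\mathsf f(\ell)$ when $\varepsilon\le\ell^2/\sqrt D$. In both ranges, Theorem 3.1 is tight up to logarithms in all of $B,H,|\mathcal A|,\ell$ and $\varepsilon$.

### 4.3 The advantage of online exploration

An exploring learner can play a suspicious action and read off its teacher probability. Adding one such probe per episode to the online algorithm of LWZ gives the following.

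**Proposition 4.3.** Under Assumption 2.1, an exploring learner with action feedback returns $\widehat\pi\in\Pi$ with $\mathbb EL(\widehat\pi)\lesssim BL^\star+B^2D\varepsilon$.

In the realizable setting, this bound is the cube of the offline rate. LWZ show that offline action feedback can be much better than online action feedback when likelihood ratios are bounded. Under their second-moment assumption, the minimax ordering is the opposite. Appendix C proves the results of this section.

## 5 Conclusion

Without bounded likelihood ratios, offline action feedback cannot replace full feedback, even if the learner may output any policy. The best rates are slow, the dependence on misspecification is a fractional power, and pruning attains both. The hard instances have very large $B_\infty$, as they must in view of LWZ's Proposition 4.3.

We have not determined whether the cross term in Theorem 4.2 is necessary when $\varepsilon<\ell<D^{1/4}\sqrt\varepsilon$. Our algorithms also enumerate $\Pi$, and we make no claim of computational efficiency.

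# Appendices

## A Related work

**Interactive imitation learning.** Zhang et al. (2026), Sriraman et al. (2026) and Viano et al. (2026) separate online from offline imitation under misspecification, expert noise and value realizability, respectively. Their target is task performance. Our separation concerns reverse KL and holds with a noiseless teacher that belongs to the student class.

**Borrowed techniques.** From LWZ we take the clipped prefix weights, the telescoping identity behind Lemma D.1(ii), and the comparison scheme in Proposition 4.3. Our padding contexts reuse the pair of distributions in their Proposition C.1.

Using so many contexts that none repeats is a standard lower-bound device in agnostic reinforcement learning (Sekhari et al., 2021). The estimator $\widehat z_a$ uses inverse-probability weighting, as in support-size estimation from samples with known probabilities (Canonne and Rubinfeld, 2014; see also Onak and Sun, 2018). The exponential-weights bound is standard (Lattimore and Szepesvári, 2020).

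## B Lower bounds

### B.1 A common construction

Let $\Lambda=\log(1000T)$, $g=\lfloor|\mathcal A|/2\rfloor-1$ and $G=Hg$, so that $D/5\le G\le D/2$. The parameters are an integer $n\ge1$, masses $m\in(0,1/2]$ and $u\in(0,1/2]\cup\{1\}$, and a cost $c$. Put

$$
\gamma=\frac u{2G},\qquad\beta=2\gamma e^{-c/\gamma},\qquad\zeta=2\gamma e^{-\Lambda}.
$$

We will ensure $c\ge\gamma\Lambda$, so that $\beta\le\zeta$. A further integer $W$ is taken large after all other parameters are fixed.

*MDP.* The initial state is a context of one of three kinds.

- With probability $m$, it is a uniform *active* context $(y,\omega)\in(\mathbb Z_n\times\{\pm\})^N\times[W]$.
- With probability $1/2$, it is a uniform *padding* context $y'\in\{\pm\}^N$.
- Otherwise it is an absorbing state, at which all students and teachers agree.

An active context starts a chain of $H$ states, each of which records the context. Each chain state offers a *continue* action, a *sink* action, and $g$ pairs of actions called *gates*. Any remaining action has probability zero under all students and teachers. Every action other than continue leads to the absorbing state.

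A *leaf* is a way of leaving or completing the chain. Number the gates $j=0,\dots,G-1$, and write $(j,+)$ and $(j,-)$ for the two sibling leaves of gate $j$.

We specify policies by their leaf probabilities given the context. Every student and teacher exits at each step with total probability $u/H$, and completes the chain with probability $1-u$. All of them therefore reach step $h$ with probability $\alpha_h=1-(h-1)u/H$. Put

$$S=\frac1H\sum_h\alpha_h^{-1}\ge1.$$

Then $S\le2$ if $u\le1/2$, and $S\le\log(eH)$ if $u=1$.

*Policy class.* At an active context, student $\pi_i$ *vetoes* leaf $(j,s)$ if $(j\bmod n,s)=y_i$. It gives each vetoed leaf probability $\beta$ and its sibling $2\gamma-\beta$. It gives the other gate leaves probability $\gamma$ and the sinks zero.

At a padding context, every action leads to the absorbing state. Student $\pi_i$ uses $(1-\nu-\nu',\nu,\nu')$ or $(1-\nu-\nu',\nu',\nu)$ on three fixed actions, according to the sign $y_i'$. Here $\nu=1/(1000T)$, and $\nu'<\nu$ solves $(\nu-\nu')\log(\nu/\nu')=B/2$. The KL divergence between these two distributions is $B/2$ in either direction.

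*Teachers.* Draw $\theta$ uniformly from $[N]$. Independently, draw an i.i.d. *secret* for each active context. The teacher copies $\pi_\theta$ at padding contexts. At active contexts we use one of three families.

- **Family R** (for part (a); requires $n\ge G$). The teacher is $\pi_\theta$. Put $\phi=1$.
- **Family A** (for part (b); requires $n^2\ge G$). The secret is uniform on $\{0,\dots,n-1\}\times\{\pm\}$. Leaf $(j,s)$ is *marked* if $(\lfloor j/n\rfloor,s)$ equals the secret. A marked leaf has probability $\zeta$, unless $\pi_\theta$ vetoes it. In that case it has probability $\beta$, and the sink at the same step has $\zeta-\beta$. Siblings of marked leaves always have $2\gamma-\zeta$. Put $\phi=1/(2n)$.
- **Family S** (for part (c); requires $n\ge G$). The secret is a coin with bias $\phi=1/3$. On heads, the teacher copies $\pi_\theta$. On tails, it gives the leaf vetoed by $\pi_\theta$, if any, probability $(3\gamma-\beta)/2$, and its sibling $(\gamma+\beta)/2$.

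All unspecified gate leaves have probability $\gamma$, and all unspecified sinks have zero. The sink in family A prevents the reported probability of a sibling from revealing whether the marked leaf has probability $\beta$ or $\zeta$.

Call a leaf *fatal* if these rules assign it teacher probability $\beta$. Each context has at most one fatal leaf. Each leaf vetoed by $\pi_\theta$ is fatal with probability $\phi$ over the secret. On average over active contexts, $\pi_\theta$ vetoes $g/n$ leaves per step. The expected fraction of active contexts with a fatal leaf is therefore

$$\rho=\phi G/n\le1.$$

**Lemma B.1 (Risk in the construction).** Let $u\le1/2$, or let $u=1$ with family A and $\kappa=1/2$. Set $c=B(m\rho S)^{\kappa-1}/32$. Suppose $N\ge2^{20}$ and

$$
24u\Lambda S\le B,\qquad64n^2/u\le\sqrt N.\tag{6}
$$

For family R, suppose also that

$$
T\,\frac un\log\frac{2en}u\le\frac{\log N}{10}.\tag{7}
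$$

For large $W$, every learner in the corresponding part of Theorem 3.1 has a teacher in the family such that the assumption holds, $L^\star\le7mu\Lambda/n$, and, with probability at least $1/2$,

$$
L(\widehat\pi)\ge\frac m{64}\cdot\begin{cases}u\wedge\rho c,&u\le1/2,\\\rho c,&u=1.\end{cases}
$$

*Proof.* By (6), $c\ge B/(32S)\ge\frac34u\Lambda\ge\gamma\Lambda$, as required.

Call a teacher *typical* if, for every $h$, at most a $2\rho/H$ fraction of active contexts have a fatal leaf at step $h$. In family A, also require that the average number of marked leaves be at most $2G/n$. These thresholds are twice the expectations. Hence the teacher is typical with probability tending to one as $W\to\infty$.

*Boundedness and the best student's risk.* Fix a typical teacher and a student $\pi_i$, with leaf probabilities $q_z$ and $p_z$. Their continue probabilities agree, so homogeneity gives

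$$k_h(\pi_i)=\alpha_h^{-1}\sum_{z\text{ exiting at step }h}\psi(p_z,q_z).$$

We use $\psi(p,q)\le\max\{q,\ p\log(p/q)\}$. A nonfatal gate leaf has $\zeta\le q_z\le2\gamma$ and $p_z\le2\gamma$, so its term is at most $2\gamma\Lambda$. The same bound holds for a sink, where $p_z=0$. A fatal leaf contributes at most $2c$, and contributes zero if $i=\theta$.

Each step has at most $3g$ gate leaves and sinks. At an active context, therefore,

$$
K_{\pi_i}\le3u\Lambda S+\frac{2c}{\alpha_h}\le\frac B8+\frac{2c}{\alpha_h}.
$$

The last term is present only if $i\ne\theta$, there is a fatal leaf at step $h$, and the trajectory reaches that chain state.

If $\kappa=1$, then $\alpha_h\ge1/2$ and this bound is at most $B/4$. Padding contexts have $K_{\pi_i}\le B/2$. Hence Assumption 2.2 holds.

If $\kappa=1/2$, the active contexts contribute to $\mathbb E_{P^{\pi_i}}K_{\pi_i}^2$ at most

$$
2m\Big(\frac B8\Big)^2+2m\sum_h\frac{2\rho}H\,\alpha_h\frac{4c^2}{\alpha_h^2}\le\frac{B^2}{64}+16m\rho Sc^2=\frac{B^2}{32}.
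$$

For $i\ne\theta$, the padding contexts contribute $B/8$ to $L(\pi_i)$ and $B^2/16$ to the second moment. Thus $\mathbb E_{P^{\pi_i}}K_{\pi_i}^2\le3B^2/32\le BL(\pi_i)$. For $i=\theta$, we have $K_{\pi_\theta}\le B/8$ on every trajectory. Hence Assumption 2.1 holds.

The teacher differs from $\pi_\theta$ only on vetoed gates, marked gates, and the sink beside a fatal leaf. These comprise at most $(2+4+1)G/n$ leaves on average, each contributing at most $2\gamma\Lambda$. So $L^\star\le L(\pi_\theta)\le7mu\Lambda/n$.

*Information in the observations.* We claim that the law of $(\theta,\widehat\pi)$ is within total variation $0.01$ of a law under which $\theta$ is uniform and

$$I(\theta;\widehat\pi)\le(\log N)/10.\tag{8}$$

Replace the action in every padding episode by the common first action, whose reported probability does not depend on $\theta$. This changes the data with probability at most $2T\nu=0.002$. It remains to consider active episodes.

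In family S, every gate leaf has probability $\gamma$ after averaging over the secret. If no active context repeats, the trajectories thus have the same law for every $\theta$. The probability of a repeat tends to zero as $W\to\infty$.

In family A, fix the secrets. Every outcome other than a marked leaf or a sink has a probability, and reported action probabilities, that do not depend on $\theta$. Some episode has one of the excluded outcomes with probability at most $TG\zeta\le0.001$. So in families S and A the claim holds with zero information.

In family R, every student exits through each gate with probability $2\gamma$. We may therefore draw all contexts and exit gates in advance, independently of $\theta$, for offline and on-policy learners alike. Let $Z_t\in\{0,+,-\}$ record which leaf, if any, of the exit gate in episode $t$ is vetoed by $\pi_\theta$. Set $Z_t=0$ if there is no exit gate.

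All observations can be simulated from the contexts, the gates, the $Z_t$ and independent randomness. Since $\Pr(Z_t\ne0)\le u/n$, the entropy of $Z_t$ is at most $(u/n)\log(2en/u)$. Summing over $t$ and using (7) proves (8).

*A policy that keeps the gates avoids few students' vetoes.* Fix any policy. Conditional on an active context, let $\bar u$ be its probability of a gate leaf, and let $t_i$ be its probability of a leaf vetoed by $\pi_i$. Define

$$\mathcal F=\{i:t_i<u/(16n)\}\quad\text{if }\bar u\ge u/2,$$

and $\mathcal F=\emptyset$ otherwise. We show that $|\mathcal F|\le\sqrt N$.

Suppose $\mathcal F$ is nonempty. For a fixed label in $\mathbb Z_n\times\{\pm\}$ and uniform $y$, the fraction of $i\in\mathcal F$ with $y_i$ equal to that label has mean $1/(2n)$ and variance at most $1/(2n|\mathcal F|)$. By Chebyshev's inequality and a union bound, all $2n$ fractions are at least $1/(4n)$, except with probability $16n^2/|\mathcal F|$. Outside this exception, every gate leaf is vetoed by at least a $1/(4n)$ fraction of $\mathcal F$. Consequently,

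$$
\frac u{16n}>\frac1{|\mathcal F|}\sum_{i\in\mathcal F}t_i\ge\frac1{4n}\Big(\frac u2-\frac{16n^2}{|\mathcal F|}\Big).
$$

This gives $|\mathcal F|<64n^2/u\le\sqrt N$.

Apply this to $\widehat\pi$. Fano's inequality for lists and (8) yield

$$
\Pr\{\theta\in\mathcal F(\widehat\pi)\}\le0.01+\frac{0.1\log N+\log2}{0.5\log N}\le0.31.\tag{9}
$$

*Risk of the output.* Let $E$ be any set of pairs of an active context and a leaf. Let $\widehat p(E)$ and $q(E)$ be its probabilities under the output and the teacher, conditional on an active context. Convexity, homogeneity and nonnegativity of $\psi$ give

$$L(\widehat\pi)\ge m\,\psi\big(\widehat p(E),q(E)\big).\tag{10}$$

Condition on $\theta$, the training data and $\widehat\pi$. The secrets of unvisited contexts remain independent, with their original law. Suppose $\theta\notin\mathcal F(\widehat\pi)$. There are three cases.

1. Suppose $\bar u<u/2$ and $u\le1/2$. The teacher's gate mass is at least $u-\zeta\ge0.99u$. Applying (10) to the gate leaves gives
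$$L(\widehat\pi)\ge mu\big(\sqrt{0.99}-\sqrt{0.5}\big)^2\ge mu/64.$$

2. Suppose $\bar u<u/2$ and $u=1$. The output uses a non-gate leaf in at least $W/2-T$ unvisited contexts. In each, the teacher gives all non-gate leaves probability zero if the signs of the secret and of $y_\theta$ differ. These events are independent and have probability $1/2$. So $L(\widehat\pi)=\infty$ with probability tending to one.

3. Suppose $\bar u\ge u/2$, so that $t_\theta\ge u/(16n)$. Let $E$ be the set of fatal leaves. The contribution of unvisited contexts to $\widehat p(E)$ has mean at least $\phi(t_\theta-T/W)$ and variance at most $1/W$. Hence $\widehat p(E)\ge\phi u/(32n)$ with probability tending to one. A typical teacher has $q(E)\le2\rho\beta=2\phi ue^{-c/\gamma}/n$. Since $c/\gamma\ge\Lambda\ge6.9$, (10) gives
$$
L(\widehat\pi)\ge\frac{m\phi u}{32n}\Big(\frac c\gamma-\log64-1\Big)\ge\frac{m\phi u}{32n}\cdot\frac c{4\gamma}=\frac{m\rho c}{64}.
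$$

These limits in $W$ are uniform over learners. By (9), for large $W$ the teacher is typical and the risk bound holds with joint probability at least $1/2$. Averaging fixes one typical teacher with the claimed property. ∎

### B.2 Proof of Theorem 3.1

Condition (3) gives $D\le1/\varepsilon\le T$. If $\ell\le\varepsilon$, parts (b) and (c) follow from part (a) and (4). For those two parts, assume $\ell>\varepsilon$.

*Choice of parameters.* Choose $x$ and $R$ from the table below, and set

$$m=\frac12,\qquad n=\lceil R/x\rceil,\qquad u=\frac R{100\Lambda}.$$

| Family | $x$ | $R$ | Order of $\rho$ |
|---|---|---|---|
| R | $\varepsilon$ | $\mathsf r(\varepsilon)$ | $Dx/R$ |
| S | $\ell$ | $\mathsf r(\ell)$ | $Dx/R$ |
| A | $\ell$ | $\big(B(D\ell^2)^\kappa\big)^{1/(1+2\kappa)}$ | $Dx^2/R^2$ |

In every row, $1/T\le x\le R\le1$. Also $R/x\ge D$ in the first two rows and $R/x\ge\sqrt D$ in the third. So $n$ is admissible, and

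$$n\le2T,\qquad\frac x{200\Lambda}\le\frac un\le\frac x{100\Lambda}.$$

For large $T$, (6) holds because $24u\Lambda S\le0.48$ and $64n^2/u\le25600\Lambda T^2\le T^{5/2}$. In family R, the left side of (7) is at most

$$\frac{\log N}{100\Lambda}\log(200e\Lambda T)\le\frac{\log N}{50}.$$

In families S and A, $L^\star\le7mu\Lambda/n\le\ell$.

In every row, $\rho c\asymp B\rho^\kappa\asymp R$. Lemma B.1 therefore gives risk $\gtrsim R/\Lambda$. This proves (a) and (c), and it proves (b) for $\kappa=1$.

*Dependence on $B$ in part (b).* For $\kappa=1/2$, the bound just proved is $\sqrt B\,D^{1/4}\sqrt\ell/\Lambda$. If $B<24\Lambda^2$, this is $\gtrsim\mathsf f(\ell)/\Lambda^2$.

If $B\ge24\Lambda^2$, use family A with

$$u=1,\qquad n=\lceil\sqrt G\rceil,\qquad m=\frac{n\ell}{14\Lambda}\le\frac12.$$

Then $S\le\Lambda$, $\rho\ge1/8$ and $64n^2\le256T$. So (6) holds for large $T$, and $L^\star\le\ell$. Lemma B.1 gives

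$$L(\widehat\pi)\gtrsim m\rho c\gtrsim B\sqrt{m/S}\gtrsim\mathsf f(\ell)/\Lambda.\qquad∎$$

## C Upper bounds

In Sections C.1–C.3, condition on the event $D_{\rm H}^2(P,Q)\lesssim b$ from (5), which has probability at least $0.99$. The triangle inequality then gives $D_{\rm H}^2(P,P^{\pi^\dagger})\lesssim b$.

At a prefix, write $d_h=D_{\rm H}^2(p,q)$ and $p_a^\dagger=\pi_h^\dagger(a\mid s_h)$. For prefix functions $f_h$, write

$$\langle f\rangle=\sum_h\sum_{\xi_h}\big(P(\xi_h)\wedge Q(\xi_h)\big)f_h(\xi_h).$$

Lemma D.1(ii) gives $\langle d\rangle\lesssim b$.

### C.1 Risk of a pruned policy

Call an action *dangerous* at a prefix if $\max\{q_a,p_a^\dagger\}<p_a/4$. For a mask $\chi$, set

$$y_h=\sum_{a\text{ dangerous}}\chi_a,\qquad Y=\sum_hy_h,\qquad\Delta=\sum_h\Delta_h.$$

**Lemma C.1 (Pruning).** For every mask, the pruned policy satisfies

$$
L(\widehat\pi)\lesssim\mathbb E_P\Delta+B\Big(b+P(\Delta>1/2)+\mathbb E_P[1\wedge Y]\Big)^\kappa.
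$$

*Proof.* The steps at which the mask is applied remove total mass at most $1/2$. The product of their factors $1-\Delta_h$ is thus at least $1/2$, so $P^{\widehat\pi}\le2P$. We need only consider prefixes of positive $P$-probability. At these, $p_a>0$ implies $q_a>0$, because $L(\pi_0)<\infty$.

Let $\widehat p$ be the output distribution at a step where the mask is applied. Then $\widehat p_a\le2\chi_ap_a$ and

$$D_{\rm H}^2(\widehat p,q)\le2\|\widehat p-p\|_1+2d_h\le4\Delta_h+2d_h.$$

If $p_a=0$, then $\psi(\widehat p_a,q_a)=q_a$ equals the corresponding Hellinger term. For the other actions, apply Lemma D.2 with $x'=\widehat p_a$ and $y=q_a$, in two ways.

First take $x=p_a$ for every action. Since $d_h\le k_h(\pi_0)$, this gives $k_h(\widehat\pi)\le40\Delta_h+22k_h(\pi_0)$. At unmasked steps, $k_h(\widehat\pi)=k_h(\pi_0)$. Hence

$$K_{\widehat\pi}\le20+22K_{\pi_0}.\tag{11}$$

Next take $x=p_a$ for dangerous actions and $x=\max\{q_a,p_a^\dagger\}$ for the others. In the latter case $\widehat p_a\le8x$ and $\psi(x,q_a)\le\psi(p^\dagger_a,q_a)$. This gives

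$$k_h(\widehat\pi)\le40\Delta_h+20d_h+8k_h(\pi^\dagger)+2y_hk_h(\pi_0).\tag{12}$$

Define

$$F=1\wedge\Big(\mathbf 1\{\Delta>1/2\}+\sum_hd_h+K_{\pi^\dagger}+Y\Big).$$

If $F<1$, the mask is applied at every step and we sum (12). If $F=1$, we use (11). In both cases,

$$K_{\widehat\pi}\le40\Delta+20F+22FK_{\pi_0}.$$

By $P^{\widehat\pi}\le2P$ and (2), we obtain $L(\widehat\pi)\lesssim\mathbb E_P\Delta+B(\mathbb E_PF)^\kappa$. Finally, Lemma D.1 gives $\mathbb E_P[1\wedge\sum_hd_h]\lesssim b$ and

$$\mathbb E_P[1\wedge K_{\pi^\dagger}]\le2L^\star+2D_{\rm H}^2(P,P^{\pi^\dagger})\lesssim b.$$

Substituting these into $\mathbb E_PF$ proves the lemma. ∎

### C.2 Proof of Theorem 4.1

Let $\gamma=\mathsf r(b)/(4D)$. Then $\Delta\le D\gamma\le1/4$ on every trajectory.

A retained dangerous action contributes at least $p_a/4\ge\gamma/4$ to $d_h$. Thus $y_h\le4d_h/\gamma$, and Lemma D.1(iii) gives $\mathbb E_P[1\wedge Y]\lesssim b/\gamma$. By Lemma C.1 and (4),

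$$L(\widehat\pi)\lesssim D\gamma+B(b/\gamma)^\kappa\lesssim\mathsf r(b).\qquad∎$$

### C.3 Proof of Theorem 4.2

By (3) and (4), the parameters satisfy $D\gamma\le1/4$, $\eta\le\gamma$ and $\lambda\ge\sqrt D$.

*Screening.* The mass $\mu_h(\pi^\dagger)$ is at most $4D_{\rm H}^2(p,p^\dagger)$. Lemma D.1(iii), applied to $\pi_0$ and $\pi^\dagger$, gives

$$\mathbb E_P\Big[1\wedge\sum_h\mu_h(\pi^\dagger)\Big]\lesssim b.\tag{13}$$

Lemma D.1(i) then gives $\mathbb E_QM_{\pi^\dagger}\lesssim b$.

Each $M_\pi$ lies in $[0,1]$. By Bernstein's inequality and a union bound, with probability at least $0.99$ every empirical average is within $\frac12\mathbb E_QM_\pi+O(\varepsilon)$ of its mean. Condition on this event. For large enough $C_1$, and using Lemma D.1(i) again,

$$\pi^\dagger\in V,\qquad\mathbb E_QM_\pi+\mathbb E_PM_\pi\lesssim b\quad\text{for all }\pi\in V.\tag{14}$$

*Moments of the gains.* Let $\mathbb E_t$ condition on all data before round $t$. Fix $\pi\in V$, and put $J=\sum_{h,a}\chi_{t,a}v_a(\pi)$. Retained actions have $p_a\ge\gamma$, so $J\le M_\pi/\gamma\le1/\gamma$. Since $\widehat z_a\le1$, we have $\eta X_t(\pi)\le\eta J\le1$.

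Replacing $\widehat z_a$ by $z_a$ in $X_t(\pi)$ gives a variable in $[0,J]$. The remainder is a sum of martingale differences over $h$. The conditional variance of the difference at step $h$ is at most

$$\sum_{a:\,\chi_{t,a}=1}v_a(\pi)\frac{\mathbf 1\{q_a\ge p_a/4\}}{q_a}\le\frac4\gamma\sum_a\chi_{t,a}v_a(\pi).$$

By (14), therefore,

$$\mathbb E_tX_t(\pi)^2\le2\mathbb E_tJ^2+\frac8\gamma\mathbb E_tJ\lesssim\frac b{\gamma^2}.$$

The mean is $\mathbb E_tX_t(\pi)=\langle\sum_a\chi_{t,a}v_a(\pi)z_a\rangle$. The mask ensures $\chi_{t,a}\bar v_{t,a}\le\lambda p_a$, so

$$\mathbb E_t\sum_\pi w_t(\pi)X_t(\pi)\le\lambda\Big\langle\sum_ap_az_a\Big\rangle\le4\lambda\langle d\rangle\lesssim\lambda b.$$

*Retained dangerous actions.* For the averaged mask, put $y_h'=\sum_a\chi_av_a(\pi^\dagger)z_a$. Apply Lemma D.3 with comparator $\pi^\dagger$, divide by $T'$ and take expectations. This gives

$$
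\mathbb E\langle y'\rangle\lesssim\lambda b+\frac\varepsilon\eta+\frac{\eta b}{\gamma^2}=\lambda b+\frac{2\sqrt{b\varepsilon}}\gamma.
$$

By Markov's inequality, $\langle y'\rangle$ obeys the same bound, up to a constant, with probability at least $0.95$. Fix such an outcome.

On trajectories with $\sum_h\mu_h(\pi^\dagger)\le1$, we have $y_h=y_h'$ for all $h$. Hence (13) and Lemma D.1(iii) yield

$$\mathbb E_P[1\wedge Y]\lesssim b+\langle y'\rangle\lesssim\lambda b+\sqrt{b\varepsilon}/\gamma.$$

*Removed mass.* The definition of $\chi_t$ gives $(1-\chi_{t,a})p_a\le\gamma+\sqrt{p_a\bar v_{t,a}/\lambda}$. Sum over the $D$ pairs $(h,a)$ and average over $t$. Cauchy–Schwarz gives

$$\Delta\le D\gamma+\sqrt{D\overline M/\lambda},\qquad\overline M=\frac1{T'}\sum_t\sum_\pi w_t(\pi)M_\pi.$$

By (14), $\mathbb E_P\overline M\lesssim b$. Jensen's and Markov's inequalities now give

$$\mathbb E_P\Delta\lesssim D\gamma+\sqrt{Db/\lambda},\qquad P(\Delta>1/2)\lesssim Db/\lambda\le\lambda b.$$

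*Final risk.* By Lemma C.1, with probability at least $9/10$,

$$
L(\widehat\pi)\lesssim\Big[D\gamma+B\big(\sqrt{b\varepsilon}/\gamma\big)^\kappa\Big]+\Big[\sqrt{Db/\lambda}+B(\lambda b)^\kappa\Big].
$$

The first bracket is $O(\mathsf r(\sqrt{b\varepsilon}))$ by (4). The second is $O(\mathsf f(b))$ by the choice of $\lambda$. To finish, use $\sqrt{b\varepsilon}\le\varepsilon+\sqrt{\ell\varepsilon}$, subadditivity of $\mathsf r$ and $\mathsf f$, and $\mathsf f(\varepsilon)\le\mathsf r(\varepsilon)$. ∎

### C.4 Proof of Proposition 4.3

Let $\overline L(\pi)=\mathbb E_{P^\pi}[1\wedge K_\pi]$. Let $e_h(\pi)$ be the increment at step $h$ of $1\wedge\sum_{i\le h}k_i(\pi)$. Under Assumption 2.1, LWZ prove (their Lemmas D.2 and B.1) that all $\pi,\pi'\in\Pi$ satisfy $L(\pi)\le2B\overline L(\pi)$ and

$$
\overline L(\pi)\le64\Big(\sum_{h,\xi_h}(P^\pi\wedge P^{\pi'})(\xi_h)\,e_h(\pi)+\overline L(\pi')\Big).
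$$

Put $c_a(\pi)=1\wedge\psi(\pi_h(a\mid s_h),q_a)$ and

$$U(\pi,\pi')=\sum_{h,\xi_h}(P^\pi\wedge P^{\pi'})(\xi_h)\sum_ac_a(\pi).$$

Since $e_h(\pi)\le1\wedge k_h(\pi)\le\sum_ac_a(\pi)\le k_h(\pi)$,

$$\frac{L(\pi)}{128B}-L(\pi')\le U(\pi,\pi')\le L(\pi).\tag{15}$$

Run exponential weights over $\Pi$ with $\eta=1/(512B)$. In round $t$, draw $\pi_t\sim w_t$ and a uniform pair $(h,a)$. Follow $\pi_t$ to step $h$, play $a$, and observe $q_a$. Use the gains

$$X_t(\pi)=\Big(1\wedge\frac{P^\pi(\xi_h)}{P^{\pi_t}(\xi_h)}\Big)\big(c_a(\pi_t)-c_a(\pi)\big)\in[-1,1].$$

Given $\pi_t$, this gain has mean $[U(\pi_t,\pi)-U(\pi,\pi_t)]/D$ and second moment at most $[U(\pi_t,\pi)+U(\pi,\pi_t)]/D$.

Write $L_t=\sum_\pi w_t(\pi)L(\pi)$. By antisymmetry, the $w_t$-weighted gain has conditional mean zero. By (15), the weighted second moment is at most $2L_t/D$, and

$$\mathbb E_tX_t(\pi^\dagger)\ge\frac1D\Big(\frac{L_t}{128B}-2L^\star\Big).$$

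Lemma D.3 now gives

$$\frac1{256B}\sum_t\mathbb EL_t\le2TL^\star+512BD\log N.$$

Returning a uniformly chosen $\pi_t$ proves the claim. ∎

## D Auxiliary lemmas

**Lemma D.1 (Change of measure).** Let $P,P'$ be the laws of two policies in the same MDP, and let $\mathsf h=D_{\rm H}^2(P,P')$. Let $d_h$ be the squared Hellinger distance between their action distributions at $\xi_h$. Write $\langle f\rangle=\sum_{h,\xi_h}(P\wedge P')(\xi_h)f_h(\xi_h)$.

- (i) For $F\in[0,1]$, $\mathbb E_PF\le2\mathbb E_{P'}F+2\mathsf h$.
- (ii) $\langle d\rangle\le\mathsf h$.
- (iii) For $f_h\ge0$, $\mathbb E_P[1\wedge\sum_hf_h]\le4\mathsf h+4\langle f\rangle$. In particular, $\mathbb E_P[1\wedge\sum_hd_h]\le8\mathsf h$.

*Proof.* Part (i) follows from the pointwise bound $P\le2P'+2(\sqrt P-\sqrt{P'})^2$.

For (ii), let $A_h=\sum_{\xi_h}\sqrt{P(\xi_h)P'(\xi_h)}$, where $\xi_{H+1}$ denotes the full trajectory. The initial law and transitions are shared, so $A_1=1$ and

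$$2(A_h-A_{h+1})=\sum_{\xi_h}\sqrt{P(\xi_h)P'(\xi_h)}\,d_h.$$

These terms sum to $\mathsf h$, and $P\wedge P'\le\sqrt{PP'}$.

For (iii), let $E$ be the event that some prefix has $P'(\xi_h)<P(\xi_h)/4$. Splitting $E$ by the first such prefix gives $P'(E)\le P(E)/4$. Hence

$$\mathsf h\ge\big(\sqrt{P(E)}-\sqrt{P'(E)}\big)^2\ge P(E)/4.$$

Outside $E$, every prefix satisfies $P\le4(P\wedge P')$. So $\mathbb E_P[\mathbf 1_{E^c}\sum_hf_h]\le4\langle f\rangle$. ∎

**Lemma D.2 (Changing one probability).** For $x,y>0$ and $0\le x'\le8x$,

$$\psi(x',y)\le10\big(\sqrt{x'}-\sqrt y\big)^2+\frac{x'}x\,\psi(x,y).$$

*Proof.* If $x'\le4y$, then $\psi(x',y)\le(x'-y)^2/y\le9(\sqrt{x'}-\sqrt y)^2$. If $x'>4y$, then $x'\le4(\sqrt{x'}-\sqrt y)^2$, and

$$\psi(x',y)-\frac{x'}x\psi(x,y)=x'\log\frac{x'}x+y\Big(1-\frac{x'}x\Big)\le\Big(\log8+\frac14\Big)x'\le\frac52x'.\qquad∎$$

**Lemma D.3 (Exponential weights).** Let $w_1$ be uniform on at most $N$ experts, and let $w_{t+1}\propto w_te^{\eta X_t}$ with $\eta>0$ and $\eta X_t\le1$. Every expert $\pi$ satisfies

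$$\sum_tX_t(\pi)\le\frac{\log N}\eta+\sum_t\sum_{\pi'}w_t(\pi')\big(X_t(\pi')+\eta X_t(\pi')^2\big).$$

*Proof.* The update gives $N^{-1}e^{\eta\sum_tX_t(\pi)}\le\prod_t\sum_{\pi'}w_t(\pi')e^{\eta X_t(\pi')}$. Take logarithms, and use $e^x\le1+x+x^2$ for $x\le1$ together with $\log(1+z)\le z$. ∎
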